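# All or Nothing: Online Classification with Low-Rank Kernels under Large-Field LPN Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online classification of $n$ vertices whose labels are separable under a kernel of rank $r$. With unlimited computation, $\mathcal O(r\log n)$ mistakes suffice for every margin $\gamma$. We ask how much of this survives in polynomial time. Let $r=n^\alpha$ with $0<\alpha<1$, and let $\log(1/\gamma)=n^\beta$. The learner knows the whole sequence of vertices and may query $n^\kappa$ labels ahead of time. Classical methods have vanishing error rate if $\alpha+\beta<1$ or $\kappa>\alpha$. We prove that if $\alpha+\beta>1$ and $\kappa<\alpha$, every polynomial-time learner has worst-case error rate at least $1/2-o(1)$, the rate of a fair coin. This lower bound assumes either of two forms of learning parity with noise (LPN) over prime fields, including very large ones: subexponential hardness of dense LPN with exponent above $1/2$, or polynomial hardness of sparse LPN with inverse-polynomial advantage. It also holds for Laplacian kernels of weighted graphs.

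## 1 Introduction

Many prediction tasks on networks are solved by embedding the vertices with a graph kernel and learning a linear classifier online (Herbster and Pontil, 2006). The graph is available from the start, and only the labels arrive over time. The embedding usually has far fewer dimensions than the graph has vertices, so one hopes that its rank controls the number of mistakes.

Yang and Li (2020) pursue this hope with a second-order kernel sampling algorithm. The log-determinant term in their mistake bound is $\mathcal O(r\log T)$ after $T$ rounds, where $r$ is the rank of the learned points. The other terms depend on the norm and hinge loss of a comparator, and they are large when the margin is small. On separable data such terms are statistically unnecessary, since the Halving algorithm makes $\mathcal O(r\log n)$ mistakes (Littlestone, 1988). However, its direct implementation takes time $n^{\mathcal O(r)}$. This raises a basic question: is low rank, by itself, of any use to an efficient online learner?

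**Contribution** Under either of the LPN assumptions of Section 3, we show that low rank does not even give a constant advantage over guessing. For every $\varepsilon>0$ we construct noise-free separable sequences of rank at most $n^\varepsilon$ on which every efficient learner errs with probability at least $1/2-\varepsilon$ *in every round*. The learner knows all feature vectors and their order in advance, and sees all past labels.

Together with classical upper bounds, this gives an all-or-nothing law in rank, margin and query budget. Away from two boundary cases, the best worst-case error rate of an efficient learner tends to $0$ or to $1/2$. The hard instances have an exponentially small margin and an adversarial order, and both features are necessary. The main tool is a way to generate very long pseudorandom integers that are, with high probability, exact linear functions of a low-dimensional key.

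## 2 Related Work

Efficient online learners for separable data pay for the margin. The dependence on $1/\gamma$ is polynomial in the bounds for first- and second-order Perceptrons (Cesa-Bianchi et al., 2002), and logarithmic for cutting-plane methods (Maass and Turán, 1994; Vaidya, 1996). Block and Simchowitz (2022) replace the margin by smoothness with respect to the uniform measure.

Learning with a known sequence was studied by Ben-David et al. (1997). It is efficient given an agnostic risk minimizer (Kakade and Kalai, 2005; Cesa-Bianchi and Shamir, 2011), but that minimization is NP-hard for halfspaces. Attias et al. (2025) and Wu (2026) study the number of oracle calls needed in the realizable case. Oracle lower bounds do not apply to a learner that can read the feature vectors. Blum (1994) separated efficient batch and online learning with a class built from a pseudorandom function. The cryptographic and average-case lower bounds for halfspaces of Daniely (2016), Diakonikolas et al. (2022) and Tiegel (2023) require noisy labels.

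We borrow three ideas. Representing parity by a low-degree polynomial on typical inputs goes back to Aspnes et al. (1994), and Daniely (2016) applied it to random XOR constraints. Keys that are exposed gradually along a tree appear in Blum (1994) and in forward-secure encryption (Canetti et al., 2003). Hiding an integer by adding a much larger random one is a standard cryptographic device.

**Notation.** Vectors and matrices are bold, and $\log$ has base 2. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Inner products are taken over the reals unless a reduction is written. The pseudoinverse of $\mathbf L$ is $\mathbf L^\dagger$.

## 3 Problem Setting

An instance consists of nonzero feature vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb Z^r$ and labels $y_1,\dots,y_n\in\{\pm1\}$. The vectors are the rows of a matrix $\mathbf X$, so the kernel matrix $\mathbf X\mathbf X^\top$ has rank at most $r$. The instance has margin $\gamma>0$ if some $\mathbf w\neq\mathbf 0$ satisfies
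$$y_t\langle\mathbf w,\mathbf x_t\rangle\ge\gamma\|\mathbf w\|\|\mathbf x_t\|\quad\text{for all }t.$$
Let $\mathcal I_n(\alpha,\beta)$ be the set of instances with $r\le n^\alpha$, entries of magnitude at most $2^{n^\beta}$, and margin at least $2^{-n^\beta}$.

The instance is fixed in advance, and the learner receives $\mathbf X$. In round $t$ it predicts $y_t$ and is then told $y_t$. In addition, it may *query* up to $n^\kappa$ labels of its choice at any time. Its *error rate* is its expected number of mistakes divided by $n$. It is *efficient* if it runs in randomized time polynomial in $n$, possibly with advice depending on $n$. Selective sampling algorithms see only some past labels, so our lower bounds cover them too.

We now state the assumptions. Fix a dimension $k$ and a prime $q$, put $\eta_k=1/\log^2k$, and draw a secret $\mathbf s$ uniformly from $\mathbb Z_q^k$. An LPN sample is
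$$\big(\mathbf a,\ (\langle\mathbf a,\mathbf s\rangle+e)\bmod q\big),$$
where $e=0$ with probability $1-\eta_k$ and $e$ is otherwise uniform in $\mathbb Z_q$. In *$\tau$-sparse* LPN, $\mathbf a$ is uniform among the vectors with exactly $\tau$ nonzero entries. In *dense* LPN, $\mathbf a$ is a uniform nonzero vector, and we put $\tau=k$. The *advantage* of a circuit is the absolute change in its acceptance probability when the second components of its samples are replaced by independent uniform values.

**Assumption A (dense, subexponential).** *There is $\xi\in(1/2,1)$ such that, for every $c$, all large $k$ and all primes $q\le2^{k^c}$, circuits of size $2^{k^\xi}$ have advantage at most $2^{-k^\xi}$ on up to $2^{k^\xi}$ dense samples.*

**Assumption B (sparse, polynomial).** *There is $\nu>0$ such that, for every large constant $\tau$, every $c$, all large $k$ and all primes $q\le2^{k^c}$, circuits of size $k^c$ have advantage at most $k^{-\nu\tau}$ on up to $k^{\nu\tau}$ $\tau$-sparse samples.*

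Dense LPN over large fields is used by Ishai et al. (2009), Boyle et al. (2018) and Jain et al. (2021). The last work assumes subexponential hardness at the lower noise rate $k^{-\delta}$, but does not need an exponent above $1/2$. Sparse LPN goes back to Alekhnovich (2003), and large-field versions are used by Applebaum et al. (2017) and Dao et al. (2023). Parameters vary between these papers, and we use exactly the statements above.

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\beta>0$ and $\kappa\ge0$.*

1. *A learner with unlimited time and no queries has error rate $o(1)$ on $\mathcal I_n(\alpha,\beta)$.*
2. *If $\alpha+\beta<1$ or $\kappa>\alpha$, an efficient learner has error rate $o(1)$ on $\mathcal I_n(\alpha,\beta)$.*
3. *Suppose that Assumption A or B holds, that $\alpha+\beta>1$, and that $\kappa<\alpha$. For every $\varepsilon>0$ there are distributions on $\mathcal I_n(\alpha,\beta)$ on which every efficient learner has error rate at least $1/2-\varepsilon$ for all large $n$.*

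**Remark:** Parts 1 and 2 are classical. Part 3 is the new result, and it is proved in Sections 4 and 5.

*Proof of parts 1 and 2.* Any $n$ vectors in $\mathbb R^r$ have at most
$$2\sum_{i<r}\binom{n-1}{i}\le2n^r\tag{1}$$
strictly separable labelings (Cover, 1965). Halving therefore makes at most $1+r\log n$ mistakes.

Suppose that a convex set in $\mathbb R^r$ lies in a known ball of radius $R$ and contains a ball of radius $R'$. The method of Vaidya (1996) finds a point of the set in polynomial time with $\mathcal O(r\log(rR/R'))$ separation queries. The separators of norm at most 2 contain a ball of radius $\gamma/2$. Predict with the current query point, and return each misclassified example as a separating hyperplane. This makes $\mathcal O(r\log(4r/\gamma))$ mistakes, which is $o(n)$ if $\alpha+\beta<1$.

If $\kappa>\alpha$, query $Q=\lfloor n^{\min(\kappa,1)}\rfloor$ independent uniform vertices and fit a separator by linear programming. By (1), its error exceeds $\delta$ with probability at most $2n^re^{-\delta Q}$. (Perturb the separator so that it vanishes on no $\mathbf x_t$.) Take $\delta=(r+2)(\ln n)/Q=o(1)$. □

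## 4 Linear Pads

One real weight can store many labels as its digits. To read a given digit, a feature vector magnifies the weight and subtracts the preceding digits. However, the subtracted constant is visible from the start and gives those digits away. We will hide it with a pad that the separator can remove by a linear operation.

**Definition 1.** *A pad of range $M$ and dimension $p$ has a random key $\mathbf s\in\mathbb Z^p$. Given the key, it produces independent, identically distributed samples $(\mathbf a,P)\in\mathbb Z^p\times\mathbb Z_M$. We require that $\mathbf a$ be independent of the key, and that a single $P$ be uniform over the choice of key and sample. The failure probability is $\Pr[P\ne\langle\mathbf a,\mathbf s\rangle]$. The pad has height $H\ge1$ if all entries of $\mathbf a$ and $\mathbf s$ have magnitude at most $HM$. Advantage is defined as for LPN.*

The equality $P=\langle\mathbf a,\mathbf s\rangle$ is over the integers, because a linear classifier cannot reduce modulo $q$. In the reductions below, auxiliary random values are independent of the challenge and have length polynomial in $n$. They can therefore be hard-wired into the circuit, as can the primes.

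### 4.1 A Short Pad

**Lemma 1.** *Let $1\le\Delta\le\tau$ be an integer. From $m$ independent LPN instances with parameters $k,\tau$ and $q=2$, one obtains a pad of range $2^m$, dimension at most $m(k+1)^\Delta$, height $2(12\tau)^\Delta$, and failure probability at most*
$$m\big(\eta_k+2\exp(-\Delta^2/2\tau)\big).$$
*Its advantage is at most the sum of the $m$ LPN advantages, with polynomial overhead in circuit size.*

*Proof.* Consider one sample $(\mathbf a,b)$ with secret $\mathbf s$, and let $\omega\le\tau$ be the weight of $\mathbf a$. Let $z_0,\dots,z_0+\Delta'$ be the integers within $\Delta/2$ of $\omega/2$, so $\Delta'\le\Delta$. Newton interpolation of parity at these points gives
$$g_{\mathbf a}(z)=\sum_{j=0}^{\Delta'}c_j\binom{z-z_0}{j},\qquad c_j\in\mathbb Z,\quad|c_j|\le2^j.$$
This polynomial takes integer values at integers. For $0\le z\le\tau$ we have $|z-z_0|\le2\tau$, so $|g_{\mathbf a}(z)|\le\sum_{j\le\Delta}(6\tau)^j\le2(6\tau)^\Delta$.

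On $\{0,1\}^k$, the function $\mathbf s\mapsto g_{\mathbf a}(\langle\mathbf a,\mathbf s\rangle)$ is a multilinear polynomial of degree at most $\Delta$. By Möbius inversion, each coefficient is a signed sum of at most $2^\Delta$ of its values. The coefficients are thus integers of magnitude at most $2(12\tau)^\Delta$, and they depend only on $\mathbf a$.

Given $\mathbf a$, the integer $\langle\mathbf a,\mathbf s\rangle$ is binomial with parameters $\omega$ and $1/2$. By Hoeffding's inequality, $b=g_{\mathbf a}(\langle\mathbf a,\mathbf s\rangle)$ except with probability at most $\eta_k+2\exp(-\Delta^2/2\tau)$.

Now take one sample $(\mathbf a_i,b_i)$ from each instance, $0\le i<m$, and put $P=\sum_i2^ib_i$. The key lists the monomials of degree at most $\Delta$ in each secret. The public vector lists the corresponding coefficients, multiplied by $2^i$ for instance $i$. Since each $\mathbf a_i\ne\mathbf 0$, the value $P$ is uniform. A union bound gives the failure probability. Replacing the instances by uniform ones, one at a time, gives the advantage. □

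### 4.2 Precision Amplification

We need pads whose bit length far exceeds their dimension, which Lemma 1 cannot provide. An LPN sample over a large field has a long pseudorandom remainder, but its quotient would expose the secret. The next lemma uses an existing pad to hide that quotient.

**Lemma 2.** *Take a pad of range $M$, dimension $p$, height $H$ and failure probability $\delta$, and an independent LPN instance with parameters $k,\tau,q$. They yield a pad of range $qM$, dimension $p+k$, height $H$, and failure probability at most*
$$\delta+\eta_k+\tau q/M.$$
*Its advantage is at most the sum of the two advantages, with polynomial overhead in circuit size.*

*Proof.* Let $(\mathbf a,P)$ be a sample of the old pad, with key $\mathbf s$. Let $\mathbf s',\mathbf a',e$ be the LPN secret, vector and noise. Define
$$Z=\langle\mathbf a',\mathbf s'\rangle+e,\qquad P'=(qP+Z)\bmod qM.$$
The new key is $(\mathbf s,\mathbf s')$ and the new public vector is $(q\mathbf a,\mathbf a')$. Their entries have magnitude at most $HqM$. We have
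$$P'=q\big((P+\lfloor Z/q\rfloor)\bmod M\big)+(Z\bmod q).\tag{2}$$
Here $P$ is uniform and independent of $Z$, and $Z\bmod q$ is uniform because $\mathbf a'\ne\mathbf 0$. Hence $P'$ is uniform.

The new sample does not fail if the old one does not fail, $e=0$, and $P+\lfloor Z/q\rfloor<M$. When $e=0$ we have $\lfloor Z/q\rfloor<\tau q$, so the last condition is violated with probability at most $\tau q/M$.

For the advantage, first replace the old values $P$ by independent uniform values. The first terms in (2) then become $q$ times uniform values that are independent of everything else. The LPN secret now enters only through the LPN samples $(\mathbf a',Z\bmod q)$. Replacing their second components by uniform values makes all $P'$ independent and uniform. □

**Lemma 3.** *Suppose that Assumption A or B holds, and fix $\theta\in(0,1)$. For all large $n$ and all integers $\rho\in[\log n,n]$, there is a pad with*

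- *range in $[2^\rho,2^{2\rho}]$ and entries of magnitude at most $2^{3\rho}$;*
- *dimension at most $n^\theta$ and failure probability at most $\theta$.*

*For every $c$ and all large $n$, uniformly in $\rho$, circuits of size $n^c$ have advantage at most $n^{-3/2}$ on up to $n$ samples.*

*Proof.* Start with the pad of Lemma 1, taking $m=\lceil4\log\tau\rceil$. While the range $M$ is below $2^\rho$, apply Lemma 2 with a prime $q\in[\sqrt M/2,\sqrt M]$, which exists by Bertrand's postulate.

For $M\ge16$, the new range lies between $M^{5/4}\ge2M$ and $M^{3/2}$. Hence there are $\mathcal O(\log n)$ steps. In both cases below the initial range is at most $n$, so the final range lies in $[2^\rho,2^{2\rho}]$. Over any run of steps that has a common $\tau$ and starts at a range $M\ge\tau^4$, the terms $\tau q/M$ sum to at most
$$\frac{\tau}{\tau^2}\sum_{j\ge0}2^{-j/2}\le\frac4\tau.\tag{3}$$

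*Under Assumption B.* Take a large constant $\tau$. Use $\Delta=\lceil\tau^{2/3}\rceil$, and use $k=\lceil n^{2/(\nu\tau)}\rceil$ throughout. The dimension is at most $m(k+1)^\Delta+\mathcal O(k\log n)$. The failure probability is at most
$$\mathcal O(\log n)\,\eta_k+2m\exp(-\tau^{1/3}/2)+4/\tau.$$
Both satisfy the required bounds if first $\tau$ and then $n$ is large. Since $n$ is polynomial in $k$ and all primes are at most $2^n$, the assumption applies. Each LPN instance contributes advantage at most $k^{-\nu\tau}\le n^{-2}$.

*Under Assumption A.* Choose $\lambda\in(1/\xi,2)$, and put $k_0=\lceil(\log n)^\lambda\rceil$ and $k_1=\lceil n^{\theta/4}\rceil$. In Lemma 1 use dimension $k_0$ and $\Delta=\lceil\sqrt{k_0}\log k_0\rceil$. Since $\Delta\log k_0=o(\log n)$, the short pad has dimension and height $n^{o(1)}$. In Lemma 2 use dimension $k_0$ while $M<k_1^4$, and dimension $k_1$ afterwards. The total dimension is $n^{o(1)}+\mathcal O(k_1\log n)\le n^\theta$.

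The first phase has $\mathcal O(\log k_0)$ steps. By (3), the failure probability is at most
$$\mathcal O(\log k_0)\,\eta_{k_0}+2m\exp\big(-\tfrac12\log^2k_0\big)+\frac4{k_0}+\mathcal O(\log n)\,\eta_{k_1}+\frac4{k_1}=o(1).$$
The primes of the first phase are at most $k_1^2\le2^{k_0}$. Those of the second phase are at most $2^n$, and $n$ is polynomial in $k_1$. Finally, $2^{k_0^\xi}$ is superpolynomial in $n$ because $\lambda\xi>1$. So each LPN instance again contributes advantage at most $n^{-2}$.

In both cases the height is at most $n\le2^\rho$, which bounds the entries. The total advantage is $\mathcal O(n^{-2}\log n)\le n^{-3/2}$. □

## 5 Unpredictable Separable Sequences

**Theorem 2.** *Suppose that Assumption A or B holds. Fix $\varepsilon\in(0,1/2)$, and let $K=\lceil3/\varepsilon\rceil$. For all large integers $D$ there is a distribution on instances of length $n=D^K$ and dimension $r\le n^\varepsilon$ with the following properties.*

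1. *Every instance has a vector $\mathbf w$ with $y_t\langle\mathbf w,\mathbf x_t\rangle\ge1/4$ for all $t$. All entries of $\mathbf w$ and $\mathbf X$ have magnitude at most $2^n$.*
2. *For every $c$, all large $D$ and every round $t$, each circuit of size $n^c$ that is given $\mathbf X$ and the labels before round $t$ mispredicts $y_t$ with probability at least $1/2-\varepsilon$.*

**Remark:** The whole label sequence cannot be pseudorandom given $\mathbf X$, because linear programming detects separability. Past labels may expose the keys used to produce them. We therefore arrange the keys in a tree, so that each secret is hidden by keys that come into use only later.

### 5.1 Construction

The nodes are the strings over $\{0,\dots,D-1\}$ of lengths $1,\dots,K$. They are ordered lexicographically, with each string preceding its extensions. The *leaves*, of length $K$, are the rounds in this order. The other nodes are *internal*. For a leaf $t=t_1\cdots t_K$, let $t[h]$ be its prefix of length $h$. Let $\mathrm{val}(u)$ be the integer with base-$D$ expansion $u$, and let the empty string have value 0.

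Put $\theta=\varepsilon/(2K)$, and define
$$\ell_K=K+3,\qquad \ell_h=16D\,\ell_{h+1},\qquad B_h=2^{\ell_h}.$$
For $h<K$, level $h$ uses the pad of Lemma 3 with
$$\rho_h=\ell_h/8=2D\,\ell_{h+1}.$$
This is allowed for large $D$, since $\log n\le2D\le\rho_h\le\ell_1=\mathcal O(n/D)$. Write $M_h$ for its range and $p_h\le n^\theta$ for its dimension, and put $p_K=1$.

The feature space has a block $(h,i)$ of $p_h$ coordinates for every level $1\le h\le K$ and digit $0\le i<D$. It also has one last coordinate. Thus $r\le KDn^\theta+1\le n^\varepsilon$.

For a leaf $t$ and $1\le g<h\le K$, let $U(t,g,h)$ be the set of strings $u$ of length $h-1$ that agree with $t$ before position $g$ and have $u_g<t_g$.

---

**Algorithm 1** Generating a hard instance

**Input:** $D$, $K$, and the pads of levels $1,\dots,K-1$.
**Output:** $\mathbf X$ and $\mathbf y$.

1. For each internal node $v$, draw an independent key $\mathbf s_v$ for the pad of its level.
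2. For each leaf $t$, draw an independent uniform sign $\sigma_t$. Put $\mathbf s_t=\sigma_t/2$ and $\mathbf a_{t,K}=1$.
3. For each leaf $t$ and $h<K$, draw a sample $(\mathbf a_{t,h},P_{t,h})$ with key $\mathbf s_{t[h]}$.
4. For each leaf $t$ and $g<K$, put $C_{t,g}=P_{t,g}+\mu_{t,g}$, where
$$\mu_{t,g}=\sum_{h=g+1}^K\ \sum_{u\in U(t,g,h)}B_h^{\mathrm{val}(t[h-1])-\mathrm{val}(u)}\,\langle\mathbf a_{t,h},\mathbf s_{ut_h}\rangle.\tag{4}$$
5. For each $h$, set block $(h,t_h)$ of $\mathbf x_t$ to $B_h^{\mathrm{val}(t[h-1])}\mathbf a_{t,h}$. Set the other blocks to zero and the last coordinate to $-\sum_{g<K}C_{t,g}$.
6. Put $y_t=\mathrm{sgn}(\sigma_t/2+E_t)$, where
$$E_t=\sum_{h<K}\big(\langle\mathbf a_{t,h},\mathbf s_{t[h]}\rangle-P_{t,h}\big)\in\mathbb Z.$$

---

For fixed $h$, the exponents in (4) are distinct integers in $[1,D^{h-g}-1]$. Since $B_K$ is even, $\mu_{t,g}$ is an integer. Hence $\mathbf X$ is an integer matrix.

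### 5.2 Separability

*Proof of Theorem 2, part 1.* For large $D$, every public vector $\mathbf a$ and every key $\mathbf s$ of level $h$ satisfy
$$|\langle\mathbf a,\mathbf s\rangle|\le B_h/(8K).\tag{5}$$
Indeed, for $h<K$ the left side is at most $n2^{6\rho_h}=nB_h^{3/4}$, and $B_h^{1/4}\ge2^{D}\ge8Kn$. For $h=K$ the left side is $1/2$.

Define $\mathbf w$ to have last coordinate 1 and blocks
$$\mathbf w_{h,i}=\sum_{|u|=h-1}B_h^{-\mathrm{val}(u)}\,\mathbf s_{ui}.$$
Then
$$\langle\mathbf w,\mathbf x_t\rangle=\sum_{h=1}^K\sum_{|u|=h-1}B_h^{\mathrm{val}(t[h-1])-\mathrm{val}(u)}\langle\mathbf a_{t,h},\mathbf s_{ut_h}\rangle-\sum_{g<K}(P_{t,g}+\mu_{t,g}).$$
Split the double sum by the sign of the exponent.

- If the exponent is positive, $u$ lies in exactly one set $U(t,g,h)$. These terms cancel $\sum_g\mu_{t,g}$.
- The terms with exponent zero, minus $\sum_gP_{t,g}$, equal $\sigma_t/2+E_t$.
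- By (5), the terms with negative exponent have total magnitude at most $\sum_h\frac{B_h}{8K}\cdot\frac2{B_h}=\frac14$.

Since $E_t$ is an integer, $|\sigma_t/2+E_t|\ge1/2$. Therefore $y_t\langle\mathbf w,\mathbf x_t\rangle\ge1/4$, whether or not any pad fails.

It remains to bound the entries. The level-$h$ entries of $\mathbf x_t$ have magnitude at most $B_h^{D^{h-1}}\le B_1$. By (4) and (5),
$$|\mu_{t,g}|\le\sum_{h>g}\frac{B_h}{8K}\cdot2B_h^{D^{h-g}-1}\le B_{g+1}^D=2^{\rho_g/2},\tag{6}$$
where we used $\ell_hD^{h-g}\le D\ell_{g+1}$. So the last coordinate has magnitude at most $2K\cdot2^{2\rho_1}\le B_1$. The entries of $\mathbf w$ have magnitude at most $2\cdot2^{3\rho_1}\le B_1$. Finally, $B_1\le2^n$ for large $D$. □

### 5.3 Unpredictability

*Proof of Theorem 2, part 2.* The proof rests on the following property of (4).

> $(*)$ If $\mathbf s_v$ occurs in $\mu_{t',g}$, then the internal node $t'[g]$ comes after $v$.

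This holds because such a $v$ agrees with $t'$ before position $g$ and has $v_g<t'_g$.

Fix a leaf $t$ and a predictor. Let $v_1<\dots<v_m$ be the internal nodes that come after $t$. Then $m\le n$, and all leaves below these nodes come after $t$.

For $0\le j\le m$, define experiment $\mathcal H_j$ by running Algorithm 1 with one change. For each $i>j$ and each leaf $t'$ below $v_i$, replace $C_{t',|v_i|}$ by a fresh uniform element of $\mathbb Z_{M_{|v_i|}}$. The labels are still given by step 6. Let $\pi_j$ be the probability that the predictor, given $\mathbf X$ and the labels before $t$, outputs $\sigma_t$. Experiment $\mathcal H_m$ is the real one.

In $\mathcal H_0$, property $(*)$ shows that every $C_{t',g}$ involving $\sigma_t$ has been replaced. The earlier labels do not involve $\sigma_t$ either. Hence $\pi_0=1/2$.

Now compare $\mathcal H_j$ with $\mathcal H_{j-1}$. Put $v=v_j$ and $g=|v|$. In both experiments, by $(*)$, every value $C_{t',g'}$ whose term $\mu_{t',g'}$ involves $\mathbf s_v$ has been replaced. The labels before $t$ do not involve $\mathbf s_v$, since none of those leaves lies below $v$.

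Thus a circuit of polynomial size can run $\mathcal H_j$ without knowing $\mathbf s_v$. It needs only the samples $(\mathbf a_{t',g},P_{t',g})$ of the leaves $t'$ below $v$, together with all other keys and samples, which are independent of them. It uses each value $P_{t',g}$ only to form $C_{t',g}$.

By Lemma 3, replacing these values $P_{t',g}$ by independent uniform ones changes the success probability by at most $n^{-3/2}$. After this replacement, condition on all other randomness, which fixes every $\mu_{t',g}$. By (6), each $P_{t',g}+\mu_{t',g}$ is within total variation distance
$$|\mu_{t',g}|/M_g\le2^{-\rho_g/2}\le2^{-D}$$
of the uniform distribution on $\mathbb Z_{M_g}$. Making these sums exactly uniform gives $\mathcal H_{j-1}$. Summing over $j$,
$$|\pi_m-1/2|\le n\big(n^{-3/2}+n2^{-D}\big)=o(1),$$
uniformly over $t$ and over predictors of size $n^c$.

In the real experiment, $y_t=\sigma_t$ unless one of the $K-1$ samples of leaf $t$ fails. This has probability at most $K\theta=\varepsilon/2$. The predictor therefore errs with probability at least $1/2-\varepsilon/2-o(1)\ge1/2-\varepsilon$. □

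### 5.4 Margin and Query Budget

*Proof of Theorem 1, part 3.* We may assume $\varepsilon<1/2$. By the hypotheses, we can choose $\beta'$ with
$$1-\alpha<\beta'<\min(\beta,1-\kappa),$$
and then $\varepsilon'\in(0,\varepsilon/2]$ with $1-\beta'+\varepsilon'<\alpha$. Apply Theorem 2 with $\varepsilon'$ and $D=\lfloor n^{\beta'/K}\rfloor$. Its instances have length $n_0=(1-o(1))n^{\beta'}$.

Concatenate $J=\lfloor n/n_0\rfloor$ independent such instances, on disjoint coordinates. Fill the remaining $o(n)$ rounds with the unit vector of one new coordinate, labeled $+1$. The dimension is $r\le Jn_0^{\varepsilon'}+1\le n^\alpha$, and the entries have magnitude at most $2^{n_0}$. Concatenating the separators, with weight 1 on the new coordinate, gives margin at least $1/(4r\,4^{n_0})\ge2^{-n^\beta}$. So the instance lies in $\mathcal I_n(\alpha,\beta)$.

Fix an efficient learner. Let $f_j$ be the probability that it ever queries a label of copy $j$, so that $\sum_jf_j\le n^\kappa$. For a round $t$ in copy $j$, build a predictor for that copy as follows. It supplies the other copies itself and simulates the learner up to round $t$. If the learner queries copy $j$, the predictor stops and outputs $+1$.

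After its randomness is fixed, this predictor is a circuit of size polynomial in $n_0$. It therefore errs with probability at least $1/2-\varepsilon'$. It differs from the learner with probability at most $f_j$. The expected number of mistakes of the learner is thus at least
$$Jn_0\big(\tfrac12-\varepsilon'\big)-n_0n^\kappa\ \ge\ \big(\tfrac12-\varepsilon\big)n$$
for large $n$, because $\beta'+\kappa<1$. □

## 6 Vertex Classification

### 6.1 Laplacian Kernels

The lower bound does not depend on the freedom to choose an arbitrary kernel.

**Corollary 1.** *Suppose that Assumption A or B holds, and fix $\varepsilon>0$. In each case below there are distributions on labeled connected weighted graphs, with $N\to\infty$ vertices and weights of polynomial bit length, on which every efficient learner that knows the graph and the order, and makes no queries, has error rate at least $1/2-\varepsilon$ for large $N$.*

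1. *The labels are the signs of a Laplacian kernel expansion with a bias term and at most $N^\varepsilon$ support vertices, whose locations are known.*
2. *The labels are the signs of a combination of at most $N^\varepsilon$ lowest Laplacian eigenvectors, and all weights lie in $[1/2,3/2]$.*

*Proof.* We may assume $\varepsilon<1/2$. Take an instance from Theorem 2 with parameter $\varepsilon/2$. In each case we compute a graph from $\mathbf X$ alone in polynomial time, so the lower bound transfers.

For case 1, add $2r=o(n)$ vertices $j^+,j^-$, for $1\le j\le r$, and present them last. Join $t$ to $j^\pm$ with weight $1+\max(\pm X_{tj},0)$. Define $f(j^\pm)=\pm w_j$ and $f(t)=\langle\mathbf w,\mathbf x_t\rangle/\deg(t)$, where $\deg$ is the weighted degree. Then $\mathrm{sgn}f(t)=y_t$, and $f$ is harmonic at each original vertex. So $\mathbf Lf$ is supported on the $2r$ new vertices, where $\mathbf L$ is the Laplacian. Since the graph is connected, $f=\mathbf L^\dagger(\mathbf Lf)+\text{const}$. Label the new vertices by the signs of $f$, with $\mathrm{sgn}\,0=+1$.

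For case 2, let $\boldsymbol\Pi$ be the orthogonal projection onto the span of the centered columns of $\mathbf X$. Then
$$\mathbf L=n\mathbf I-\mathbf 1\mathbf 1^\top-\boldsymbol\Pi/2$$
is the Laplacian of the complete graph with weights $1+\Pi_{ij}/2\in[1/2,3/2]$. Its eigenvalue is 0 on $\mathbf 1$, is $n-1/2$ on the range of $\boldsymbol\Pi$, and is $n$ on the orthogonal complement of both. The vector $\mathbf X\mathbf w$ lies in the sum of the first two eigenspaces, which has dimension at most $r+1$. □

### 6.2 Limits of the Lower Bound

The advantage over a coin cannot be made negligible. The following observation uses the random playout technique of Cover (1966) and Cesa-Bianchi and Shamir (2011).

**Proposition 1.** *On every strictly separable instance, a learner that makes no queries and runs in time polynomial in the length of $\mathbf X$ makes at most $n/2-\frac12\lfloor n/2r\rfloor$ mistakes in expectation.*

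*Proof.* Split the rounds into blocks of length $2r$, and guess on the remainder. At position $j$ of a block, draw uniform labels for the later positions. Let $u_\pm\in\{0,1\}$ indicate whether the block is separable with the observed labels, the label $\pm1$ at position $j$, and the drawn labels. Predict $+1$ with probability $(1+u_+-u_-)/2$.

Let $V_j$ be the probability that the first $j$ true labels, followed by uniform labels, are separable. The prediction at position $j$ is correct with probability $1/2+V_j-V_{j-1}$. These terms telescope. We have $V_{2r}=1$, and $V_0\le1/2$ by the count in (1). □

**Remark:** The adversarial order is also necessary. In a uniformly random order, the leave-one-out bound shows that the maximum-margin rule errs in round $t$ with probability at most $r/t$ (Vapnik, 1998). It therefore makes $\mathcal O(r\log n)$ mistakes in expectation, in polynomial time. Experiments on shuffled data, such as those of Yang and Li (2020), do not meet the barrier proved here.

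## 7 Conclusion

Under either of two LPN assumptions, we have determined the limiting worst-case error rate of efficient online classification with a low-rank kernel, outside the boundary cases $\alpha+\beta=1$ and $\kappa=\alpha$. Either a cutting-plane method or a random sample of labels drives the error rate to zero, or no efficient learner beats a fair coin by a constant. A learner with unlimited time has vanishing error in both regimes. In our hard instances the graph and the labels are drawn together, so the result does not cover learners that may preprocess the graph for unlimited time. That case remains open, as does the question of whether weaker assumptions suffice.
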